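# Sharp Error Bounds and Convergence Rates for an Exponential Augmented Lagrangian in Convex Polynomial Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tougma and Some proposed an exponential augmented Lagrangian method for convex multiobjective problems. Their main result states that its cluster points are feasible and Pareto-stationary. We bound the multipliers away from zero and replace this qualitative statement by rates, uniform on bounded sets and free of constraint qualifications. With convex constraints and possibly nonconvex objectives, the constraint violation is $O(\log\rho_k/\rho_k)$, where $\rho_k$ is the penalty parameter. For nonconstant convex polynomials $f_j,g_i$ over a polyhedron, put
$$\kappa=\Big(1+\sum_j(\deg f_j-1)\Big)\prod_i\deg g_i .$$
If $\kappa\ge2$, the iterates lie within $O\big(\varepsilon_k^{1/(\kappa-1)}+(\log\rho_k/\rho_k)^{1/\kappa}\big)$ of the weak Pareto set, where $\varepsilon_k$ is the inner tolerance. The proof rests on a new error bound for that set. Its two exponents do not depend on the number of variables, and neither can be improved over the class of problems with given degrees.

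## 1. Introduction

A problem with several conflicting objectives usually has a continuum of solutions. Descent methods, such as steepest descent [1] and the projected gradient [2], stop at points that satisfy a stationarity test approximately. One would like to know how far these points are from true solutions.

Inequality constraints are often handled by an augmented Lagrangian. Exponential versions for one objective are studied in [3, 4]. For several objectives, Cocchi and Lapucci [5] used a quadratic penalty, and Cocchi, Lapucci and Mansueto [6] extended the method to lists of points. Tougma and Some [7] introduced an exponential penalty into this scheme. Their main result [7, Propositions 16–19] states that cluster points are feasible and Pareto-stationary for convex problems. Nonconvex constraints are treated in [8] through sequential optimality conditions. Recent complexity results, such as [9, 10], bound stationarity residuals.

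Passing from residuals to distances requires an error bound. For weak Pareto sets, such bounds are known for linear problems [11] and under strong convexity or a Polyak–Łojasiewicz condition [12]. For a fixed system of convex polynomial inequalities, Hölder bounds are given in [13–15]. These do not settle the multiobjective case. The weak Pareto set is a union of infinitely many convex solution sets, and the weights of some objectives can tend to zero along it.

In this paper we find the optimal dimension-free exponents in the error bound for the weak Pareto set of a convex polynomial problem over a polyhedron (Theorem 15 and Proposition 17). We then obtain convergence rates for the method of [7] with a positive floor on the multipliers (Proposition 11 and Theorem 16). The problem need not have a Slater point, Lagrange multipliers, or a strongly convex objective.

Section 2 contains definitions and tools. Section 3 presents the algorithm, its analysis, extremal examples, and a comparison with earlier bounds. Section 4 concludes.

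## 2. Preliminaries

Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, $t_+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. Consider
$$\min\ F(x)=(f_1(x),\dots,f_q(x))\quad\text{s.t.}\quad g_i(x)\le0\ \ (i=1,\dots,m),\quad x\in\Omega, \tag{1}$$
where all functions are $C^1$ on $\mathbb R^n$ and $\Omega$ is closed and convex. The feasible set is $\mathcal X$, and the violation is $v(x)=\max\{0,g_1(x),\dots,g_m(x)\}$.

**Definition 1.** A point $x\in\mathcal X$ is *weakly Pareto optimal* if no $z\in\mathcal X$ satisfies $F(z)<F(x)$. These points form the set $P$.

**Definition 2.** Let $S$ be convex and $\varepsilon\ge0$. A point $x\in S$ is *$\varepsilon$-Pareto-stationary* for $H=(H_1,\dots,H_q)$ on $S$ if
$$\max_j\nabla H_j(x)^T(z-x)\ge-\varepsilon\|z-x\|\qquad\text{for all }z\in S.$$
Pareto-stationarity for (1) is the case $H=F$, $S=\mathcal X$, $\varepsilon=0$. For convex data it is equivalent to $x\in P$.

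The next definition is a quantitative form of Rockafellar's faithful convexity [16].

**Definition 3.** A convex $C^1$ function $h$ has *order* $d\in\{1,2,\dots\}$ on $\Omega$ if there is an orthogonal projector $A$ such that:

(i) $(I-A)\nabla h$ equals a constant vector $\ell$ on $\Omega$;

(ii) for each bounded $B\subset\Omega$ there is $\alpha>0$ with
$$h(z)\ge h(x)+\nabla h(x)^T(z-x)+\alpha\|A(z-x)\|^d\qquad(x,z\in B). \tag{2}$$

Affine functions have order 1, with $A=0$. By (i) and the mean value theorem, on bounded subsets of $\Omega$ we have, for some constant $L$,
$$|h(z)-h(x)-\ell^T(z-x)|\le L\|A(z-x)\|. \tag{3}$$

**Lemma 4.** *(a) A convex polynomial of degree at most $d$ has order $d$.*

*(b) The function $\phi(Mx)+u^Tx$ has order 2 if $\phi$ is $C^2$ with positive definite Hessian.*

*(c) A convex real analytic function on $\mathbb R^n$ has some finite order on every bounded $\Omega$.*

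*Proof.* In (b), let $A$ project onto the range of $M^T$, and use the strong convexity of $\phi$ on compact convex sets.

In (a) and (c), let $K=\bigcap_x\ker\nabla^2h(x)$ and let $A$ project onto $K^\perp$. Then (i) holds on $\mathbb R^n$. The function
$$\beta(x,w)=h(x+w)-h(x)-\nabla h(x)^Tw\ge0$$
therefore satisfies $\beta(x,w)=\beta(x,Aw)$.

Suppose $\beta(x,w)=0$. Then $h$ is affine on $[x,x+w]$, and hence on $x+\mathbb Rw$ by analyticity. For every $y$,
$$h(y+tw)\le\tfrac12h(2y-x)+\tfrac12h(x+2tw).$$
A convex function on $\mathbb R$ with an affine majorant is affine. Thus $w^T\nabla^2h(y)w=0$ for all $y$, so $w\in K$. Consequently the zero set of $\beta$ in $\mathbb R^n\times K^\perp$ is $\mathbb R^n\times\{0\}$. Part (c) follows from the Łojasiewicz inequality: on a compact set, a nonnegative analytic function dominates a positive multiple of a power of the distance to its zero set.

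For (a), take $x$ in a compact set and a unit vector $w\in K^\perp$, and write $\pi(t)=\beta(x,tw)=\sum_{s\le d}\pi_st^s$. This polynomial is nondecreasing on $[0,\infty)$. By compactness, $\pi(1)$ has a positive lower bound independent of $x$ and $w$. Equivalence of norms on polynomials of degree at most $d$ gives
$$|\pi_s|t^s\le C_d\max_{0\le u\le1}\pi(tu)=C_d\,\pi(t).$$
Hence $\pi(1)\le(d+1)C_dt^{-d}\pi(t)$ for $0<t\le1$. For $t\ge1$ we have $\pi(t)\ge\pi(1)$. This proves (2) on bounded sets. ∎

We use two classical results.

**Lemma 5** (Hoffman [17]). *For each matrix $M$ there is a constant $H$ such that*
$$\operatorname{dist}(u,\{u':Mu'\le b\})\le H\|(Mu-b)_+\|$$
*for all $u$ and all $b$ for which the system is solvable.*

Linear equations are always treated as pairs of inequalities.

**Lemma 6** ([18, Theorems 28.2 and 28.3]). *Let $y$ minimize a finite convex function $\psi$ subject to finitely many differentiable convex constraints $g_i\le0$. If some feasible point satisfies all nonaffine constraints strictly, there are $\nu_i\ge0$ with $\nu_ig_i(y)=0$ and $0\in\partial\psi(y)+\sum_i\nu_i\nabla g_i(y)$.*

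## 3. Main Results

### 3.1. Algorithm

The augmented Lagrangian of [7] is
$$\mathcal L_\rho(x,\mu)=F(x)+\Big(\sum_{i=1}^m\frac{\mu_i}{2\rho}\big(e^{\rho g_i(x)_+}-1\big)^2\Big)\mathbf 1 .$$
Its $j$th component has gradient
$$\nabla\mathcal L^j(x)=\nabla f_j(x)+\sum_i\nu_i\nabla g_i(x),\qquad \nu_i=\mu_ie^{\rho g_i(x)_+}\big(e^{\rho g_i(x)_+}-1\big). \tag{4}$$

**Algorithm 1.** *Data:* $0<\mu_{\min}\le\mu_{\max}$; $\mu^1\in[\mu_{\min},\mu_{\max}]^m$; $\rho_1\ge2$; $\gamma>1$; $\tau\in(0,1)$; $\sigma^0\in\mathbb R^m$; tolerances $\varepsilon_k$; a finite nonempty list $X^0\subset\Omega$.

For $k=1,2,\dots$:

1. For each point of $X^{k-1}$, compute by any method an $\varepsilon_k$-Pareto-stationary point of $\mathcal L_{\rho_k}(\cdot,\mu^k)$ on $\Omega$.
2. Let $X^k$ consist of the computed points that no other computed point dominates with respect to $\mathcal L_{\rho_k}(\cdot,\mu^k)$.
3. Put $G_i=\max_{x\in X^k}g_i(x)$ and $\sigma_i^k=\mu_i^k(e^{\rho_kG_i}-1)/\rho_k$. Let $\mu_i^{k+1}$ be the projection of $\mu_i^ke^{\rho_kG_i}$ onto $[\mu_{\min},\mu_{\max}]$.
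4. If $\|\sigma^k\|>\tau\|\sigma^{k-1}\|$, set $\rho_{k+1}=\gamma\rho_k$. Otherwise choose $\rho_{k+1}\in\{\rho_k,\gamma\rho_k\}$.

The parameter updates of [7] correspond to $\mu_{\min}=0$ and to keeping $\rho_k$ whenever Step 4 permits. Remark 18 explains the positive floor. The only property of the lists used below is the $\varepsilon_k$-stationarity of their points, so other rules for managing them are also covered.

Step 1 can be performed by the projected gradient method with Armijo steps. Its direction $s(x)$ minimizes $\max_j\nabla\mathcal L^j(x)^Ts+\frac12\|s\|^2$ over $s\in\Omega-x$. The optimality condition of this subproblem shows that $x+s(x)$ is $\varepsilon$-Pareto-stationary with
$$\varepsilon=\|s(x)\|+\max_j\|\nabla\mathcal L^j(x+s(x))-\nabla\mathcal L^j(x)\|.$$
Under Assumption 8 below, the inner iterates are bounded, because $F\le\mathcal L$ and $\mathcal L$ decreases. Their cluster points are stationary, and $s$ is continuous and vanishes at stationary points [2]. Thus Step 1 terminates finitely.

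### 3.2. Convergence Analysis

Assumptions 7–9 hold throughout this subsection.

**Assumption 7.** The functions $g_i$ are convex, and $\mathcal X\ne\emptyset$.

**Assumption 8.** The sets $\{x\in\Omega:F(x)\le y\}$, $y\in\mathbb R^q$, are bounded.

**Assumption 9.** $0<\varepsilon_k\le1$ and $\varepsilon_k\to0$.

In particular $P\neq\emptyset$, since $\max_jf_j$ attains its minimum on $\mathcal X$. The next assumption is needed only for estimates of distances.

**Assumption 10.** The set $\Omega$ is a polyhedron. The functions $f_j$ and $g_i$ are convex and have orders $d(f_j)$ and $d(g_i)$ on $\Omega$.

Under this assumption, put
$$D=\prod_{i=1}^md(g_i),\qquad \kappa=D\Big(1+\sum_{j=1}^q\big(d(f_j)-1\big)\Big). \tag{5}$$
Affine constraints do not affect these numbers.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, on the bounded set under consideration, and on $\mu_{\min},\mu_{\max}$. They never depend on $k$, on the point considered, or on variable weights and right-hand sides.

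**Proposition 11** (Feasibility). *For every bounded $B\subset\Omega$ there is $C$ such that*
$$v(x)\le C\,\frac{\log\rho_k}{\rho_k}\qquad(k\ge1,\ x\in X^k\cap B).$$
*If $\{\rho_k\}$ is bounded, then $\max_{x\in X^k}v(x)$ tends to zero geometrically.*

*Proof.* Let $x\in X^k$ and $z\in\mathcal X$. Convexity gives $\nabla g_i(x)^T(z-x)\le-g_i(x)$. By Definition 2 and (4),
$$\max_j\nabla f_j(x)^T(z-x)+\varepsilon_k\|z-x\|\ge\sum_i\nu_ig_i(x), \tag{6}$$
and every term of the sum is nonnegative.

Fix $z$. The left side is at most a constant $M>0$ for $x\in B$. If $t=\rho_kg_i(x)\ge1$, then
$$\mu_{\min}e^t\le\mu_i^k\,t\,e^t(e^t-1)\le M\rho_k.$$
Hence $\rho_kg_i(x)\le\max\{1,\log(M\rho_k/\mu_{\min})\}$, which proves the estimate.

If $\{\rho_k\}$ is bounded, then $\|\sigma^k\|\le\tau\|\sigma^{k-1}\|$ for all large $k$. Since $e^t-1\ge t$, we also have $v(x)\le\|\sigma^k\|/\mu_{\min}$ on $X^k$. ∎

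**Proposition 12** (Optimality). *For all $x\in X^k$ and $z\in\mathcal X$,*
$$\max_j\nabla f_j(x)^T(z-x)\ge-\varepsilon_k\|z-x\|. \tag{7}$$
*Every cluster point of a sequence $x^k\in X^k$ is feasible and Pareto-stationary for (1).*

*Proof.* Inequality (7) follows from (6). The sequence $\{\rho_k\}$ is bounded or tends to infinity, so Proposition 11 gives feasibility of cluster points. Now pass to the limit in (7). ∎

This recovers the conclusion of [7], using convexity of the constraints as in [5–7]. We now turn to distances. The first step extends Hoffman's lemma to functions of finite order. It is essential that the constant does not depend on the right-hand side.

**Lemma 13.** *Let $\Omega$ be a polytope and let $h_1,\dots,h_N$ have orders $d_1,\dots,d_N$ on $\Omega$. Let $\Delta$ be at least the product of the $\min\{n,N\}$ largest orders. There is $C$ such that, whenever $S(b)=\{z\in\Omega:h(z)\le b\}$ is nonempty, $\eta\ge0$, $x\in\Omega$ and $h(x)\le b+\eta\mathbf 1$,*
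$$\operatorname{dist}(x,S(b))\le C\eta^{1/\Delta}.$$

*Proof.* Since $\Omega$ is bounded, we may assume $0<\eta\le1$. Let $A_i,\ell_i$ be associated with $h_i$ as in Definition 3. Let $z$ be the point of $S(b)$ nearest to $x$, and put $u=x-z$.

We maintain an index set $J$ and a number $\delta\in[\eta,1]$ such that
$$\|A_iu\|\le C\delta\qquad(i\in J). \tag{8}$$
Initially $J=\emptyset$ and $\delta=\eta$. Given $J$ and $\delta$, consider the linear system in $u'$
$$z+u'\in\Omega,\qquad A_iu'=0,\qquad \ell_i^Tu'\le b_i-h_i(z)\qquad(i\in J).$$
It is solved by $0$, and its matrix depends only on $J$. By (3) and (8), the vector $u$ violates it by at most $C\delta$. Lemma 5 gives a solution $u'$ with $\|u'-u\|\le C\delta$.

Put $z'=z+u'/2\in\Omega$. By (3), $h_i(z')=h_i(z)+\ell_i^Tu'/2\le b_i$ for $i\in J$.

*Case 1: $z'\in S(b)$.* Then $\|u\|\le\|x-z'\|\le\|u\|/2+C\delta$. Thus $\|u\|\le C\delta$, and we stop.

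*Case 2: $h_i(z')>b_i$ for some $i\notin J$.* Apply (2) from the midpoint $z+u/2$ to each of $x$ and $z$, and average. This yields
$$b_i<h_i(z+u/2)+C\delta\le\tfrac12\big(h_i(x)+h_i(z)\big)-c\|A_iu\|^{d_i}+C\delta.$$
Therefore $\|A_iu\|\le C\delta^{1/d_i}$. If $\bigcap_{s\in J}\ker A_s\subset\ker A_i$, we have the better estimate $\|A_iu\|=\|A_i(u-u')\|\le C\delta$, and we keep $\delta$. Otherwise we replace $\delta$ by $\delta^{1/d_i}$. In both situations we add $i$ to $J$, and (8) is preserved.

Case 2 occurs at most $N$ times. Each change of $\delta$ uses a new index and lowers the dimension of $\bigcap_{s\in J}\ker A_s$. Hence $\delta\le\eta^{1/\Delta}$ when we stop. ∎

The next lemma is the multiobjective part of the argument. It shows that, at a point outside $P$, the sorted weights of an approximate multiplier rule cannot decrease too quickly.

**Lemma 14.** *Let Assumption 10 hold with $\Omega$ bounded, and include the affine inequalities defining $\Omega$ among the $g_i$. There is $C$ with the following property. Suppose that $x\in\mathcal X\setminus P$, $\lambda\ge0$, $\sum_j\lambda_j=1$, $\nu\ge0$, $\nu_ig_i(x)=0$ for all $i$, and*
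$$\Big\|\sum_j\lambda_j\nabla f_j(x)+\sum_i\nu_i\nabla g_i(x)\Big\|\le\xi$$
*with $\xi>0$. Then $\operatorname{dist}(x,P)^{\kappa-1}\le C\xi$.*

*Proof.* We may assume $\xi<1/q$. Put $r=\operatorname{dist}(x,P)/(1+\operatorname{diam}\Omega)\in(0,1)$.

List the objectives and constraints whose weights exceed $\xi$ as $h_1,\dots,h_N$, with weights $w_1\ge\dots\ge w_N$. Set $w_{N+1}=\xi$. The list contains an objective of weight at least $1/q$, and every listed constraint vanishes at $x$. Write $d_s,A_s,\ell_s$ for the data of $h_s$.

Let $D_p$ be the product of the orders of all constraints that are not among $h_1,\dots,h_p$. Thus $D=D_0\ge D_1\ge\dots\ge D_N\ge1$. Define
$$E_p=\sum_{s=1}^p(d_s-1)D_s.$$
A constraint $h_s$ contributes $D_{s-1}-D_s$ to this sum, and an objective contributes at most $(d_s-1)D$. Hence
$$E_N\le D-1+D\sum_j\big(d(f_j)-1\big)=\kappa-1.$$
It therefore suffices to prove
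$$w_{p+1}\ge c\,r^{E_p}\qquad(p=0,\dots,N). \tag{9}$$

For $p=0$ we have $w_1\ge1/q$. Let $p\ge1$, and assume (9) for all smaller indices. If $h_1,\dots,h_p$ are all constraints, then $w_{p+1}\ge1/q$. If $w_{p+1}\ge\theta w_p$, where $\theta>0$ is a constant chosen below, then (9) follows from the induction hypothesis. So assume that $h_1,\dots,h_p$ include an objective and that $w_{p+1}<\theta w_p$. From now on $s$ ranges over $1,\dots,p$.

*Step 1: correcting the weights.* The residual $\xi$ and all omitted weights are at most $w_{p+1}$, so
$$\Big\|\sum_sw_s\nabla h_s(x)\Big\|\le Cw_{p+1}.$$
Let $\Pi$ project onto $K=\bigcap_s\ker A_s$. Then $\Pi\nabla h_s(x)=\Pi\ell_s$, which does not depend on $x$. Only finitely many families $(\Pi\ell_s)_s$ can occur, so Lemma 5 gives weights $w'$ with
$$\sum_sw_s'\Pi\ell_s=0,\qquad |w_s'-w_s|\le Cw_{p+1}. \tag{10}$$
Choose $\theta$ so that $C\theta\le1/2$ for this constant. Then $w_s'\ge w_s/2$. The vector $G=\sum_sw'_s\nabla h_s(x)$ lies in $K^\perp$ and has norm at most $Cw_{p+1}$.

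*Step 2: comparison with an exact minimizer.* Let $\Phi$ be the sum of $w_s'h_s$ over those $s$ for which $h_s$ is an objective. Every minimizer of $\Phi$ on $\mathcal X$ belongs to $P$. Let $z$ be one, and put
$$a=\max_s\|A_s(z-x)\|=\|A_t(z-x)\|,$$
where $t\le p$ attains the maximum. Since $u\mapsto\max_s\|A_su\|$ is a norm on $K^\perp$, we have $\|(I-\Pi)(z-x)\|\le Ca$. Summing (2) with the weights $w'_s$ gives
$$\big[\Phi(x)-\Phi(z)\big]+\sum_{h_s\text{ constraint}}w_s'|h_s(z)|+c\sum_sw_s'\|A_s(z-x)\|^{d_s}\le-G^T(z-x)\le Cw_{p+1}a.$$
Every term on the left is nonnegative. Consequently
$$w_ta^{d_t}\le Cw_{p+1}a,\qquad |h_s(z)|\le Ca\quad\text{for every constraint }h_s. \tag{11}$$

*Step 3: a lower bound on $a$.* Let $Z$ be the set of $y\in\Omega$ that satisfy all constraints not among $h_1,\dots,h_p$, together with
$$A_s(y-z)=0\ \text{ for all }s,\qquad \ell_s^T(y-z)=0\ \text{ for every constraint }h_s. \tag{12}$$
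Then $z\in Z$. If $y\in Z$, then $y-z\in K$, and (3) gives $h_s(y)-h_s(z)=\ell_s^T(y-z)$ for all $s$. The constraints among the $h_s$ thus have the same values at $y$ and $z$, so $y\in\mathcal X$. By (10), $\Phi(y)=\Phi(z)$ as well. Hence $Z\subset P$.

The point $x$ is feasible, and by (3) and (11) it violates (12) by at most $Ca$. The system defining $Z$ is one of finitely many, apart from its right-hand side, and the product of its orders is $D_p$. Lemma 13 gives $r\le Ca^{1/D_p}$, that is, $a\ge cr^{D_p}>0$.

Finally, use (11), the induction hypothesis for $w_t$, and $D_p\le D_t$:
$$w_{p+1}\ge c\,w_ta^{d_t-1}\ge c\,r^{E_{t-1}+(d_t-1)D_p}\ge c\,r^{E_t}\ge c\,r^{E_p}.$$
This proves (9). ∎

We now remove the requirements that $x$ be feasible and that multipliers be given. We isolate the constraints that vanish on all of $\mathcal X$, as in facial reduction [19] and in [13]. We then perturb the objective by a norm, as in Ekeland's principle [20].

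**Theorem 15** (Error bound). *Let Assumption 10 hold and let $B\subset\Omega$ be bounded. There is $C$ with the following property. If $x\in B$ and $\varepsilon,\eta\ge0$ satisfy*
$$v(x)\le\eta,\qquad \max_j\big(f_j(z)-f_j(x)\big)\ge-\varepsilon\|z-x\|-\eta\quad\text{for all }z\in\mathcal X, \tag{13}$$
*then*
$$\operatorname{dist}(x,P)^\kappa\le C\big(\varepsilon\operatorname{dist}(x,P)+\eta\big). \tag{14}$$
*In particular, if $\kappa\ge2$, then $\operatorname{dist}(x,P)\le C\big(\varepsilon^{1/(\kappa-1)}+\eta^{1/\kappa}\big)$.*

*Proof.* *Step 1: reduction to a polytope.* Let $R=1+\sup_{x\in B}\operatorname{dist}(x,P)$. Take a cube $Q$ whose interior contains all points within distance $R$ of $B$. Let $P_Q$ be the weak Pareto set of $F$ on $\mathcal X\cap Q$. Clearly $P\cap Q\subset P_Q$, and convexity gives $P_Q\cap\operatorname{int}Q\subset P$. Hence $\operatorname{dist}(x,P_Q)=\operatorname{dist}(x,P)$ on $B$.

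We may therefore assume that $\Omega$ is bounded. It is then enough to treat $0<\eta\le1$ and $r:=\operatorname{dist}(x,P)>0$.

*Step 2: the degenerate constraints.* Let $I_0$ index the constraints that vanish identically on $\mathcal X$, and let $I_1$ index the others. Averaging finitely many feasible points gives $\hat x\in\mathcal X$ with $g_i(\hat x)<0$ for all $i\in I_1$. Put
$$\Omega_0=\{y\in\Omega:g_i(y)\le0,\ i\in I_0\},\qquad \Delta=\prod_{i\in I_0}d(g_i),\qquad\delta=\eta^{1/\Delta}.$$

Let $y\in\Omega_0$ and $i\in I_0$, and let $A_i,\ell_i$ be the data of $g_i$. For small $t\ge0$ the point $\hat x+t(y-\hat x)$ is feasible, so $g_i$ vanishes there. By (2) and (3),
$$A_i(y-\hat x)=0,\qquad\ell_i^T(y-\hat x)=0.$$
Conversely, these equations imply $g_i(y)=0$ for $y\in\Omega$. Thus $\Omega_0$ is a polytope. The description
$$\mathcal X=\{y\in\Omega_0:g_i(y)\le0,\ i\in I_1\} \tag{15}$$
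satisfies the hypothesis of Lemma 6, and its number (5) is $\kappa_1=\kappa/\Delta$.

By Lemma 13 there is $y_0\in\Omega_0$ with $\|y_0-x\|\le C\delta$. It satisfies $g_i(y_0)\le C\delta$ for $i\in I_1$. Moving it toward $\hat x$ by a distance $O(\delta)$ gives $x'\in\mathcal X$ with $\|x'-x\|\le C\delta$.

*Step 3: perturbation.* Put $\varphi(y)=\max_j(f_j(y)-f_j(x))$. Fix a constant $C_1$ with
$$\varphi(x')+\|x'-x\|+\eta\le C_1\delta,$$
and set $\xi=\varepsilon+2C_1\delta/r$. We claim that $r^{\kappa_1-1}\le C\xi$.

This is clear if $\xi>1$, since $r$ is bounded. Otherwise let $y$ minimize $\varphi+\xi\|\cdot-x\|$ on $\mathcal X$. By (13) and comparison with $x'$,
$$(\xi-\varepsilon)\|y-x\|\le\varphi(y)+\xi\|y-x\|+\eta\le C_1\delta.$$
Thus $\|y-x\|\le r/2$ and $\operatorname{dist}(y,P)\ge r/2$.

Apply Lemma 6 to the description (15). Subgradients of $\varphi$ at $y$ are convex combinations of the $\nabla f_j(y)$, and those of $\xi\|\cdot-x\|$ have norm at most $\xi$. So $y$ satisfies the hypotheses of Lemma 14 for (15), and the claim follows.

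We have shown that $r^{\kappa_1}\le C(\varepsilon r+\delta)$. If $\varepsilon r\ge\delta$, then $r^\kappa\le Cr^{\kappa_1}\le C\varepsilon r$. Otherwise $r^\kappa=(r^{\kappa_1})^\Delta\le C\delta^\Delta=C\eta$. ∎

**Theorem 16** (Rate of Algorithm 1). *Let Assumptions 7–10 hold and let $B\subset\Omega$ be bounded. There is $C$ such that, for all $k$ and all $x\in X^k\cap B$,*
$$\operatorname{dist}(x,\mathcal X)\le C\Big(\frac{\log\rho_k}{\rho_k}\Big)^{1/D}$$
*and, if $\kappa\ge2$,*
$$\operatorname{dist}(x,P)\le C\left[\varepsilon_k^{1/(\kappa-1)}+\Big(\frac{\log\rho_k}{\rho_k}\Big)^{1/\kappa}\right]. \tag{16}$$
*If $\kappa=1$, then $\operatorname{dist}(x,P)\le C\log\rho_k/\rho_k$ for all large $k$. All three estimates also hold with $v(x)$ in place of $\log\rho_k/\rho_k$.*

*Proof.* For the first estimate with $v(x)$, apply Lemma 13 on the intersection of $\Omega$ with a cube containing $B$ and a feasible point.

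By (7) and convexity of the objectives, (13) holds with $\varepsilon=\varepsilon_k$ and $\eta=v(x)$. Theorem 15 gives the other two estimates with $v(x)$. When $\kappa=1$, the term $C\varepsilon_k\operatorname{dist}(x,P)$ in (14) is absorbed by the left side for large $k$. Proposition 11 completes the proof. ∎

The estimates in terms of $v(x)$ do not use the multiplier floor. They hold at every $\varepsilon_k$-Pareto-stationary point in $B$ of the Lagrangian of [7], whatever its nonnegative multipliers. If $\rho_k$ grows and $\varepsilon_k$ decreases geometrically, Theorem 16 gives geometric convergence to $P$ in the number of outer iterations.

### 3.3. Test Problems

The following problems can be analyzed exactly. They adapt the classical chain of powers used for scalar error bounds; see [13, 15]. Recall that a nonconstant convex polynomial has degree 1 or even degree.

**Proposition 17** (Sharpness). *Prescribe degrees, each equal to 1 or even, for $q$ objectives and $m$ constraints, and suppose $\kappa\ge2$. There is a convex polynomial problem with these degrees, over a polytope in $\mathbb R^{q+m}$, with the following properties.*

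*(a) Neither of the exponents $1/(\kappa-1)$ and $1/\kappa$ in Theorem 15 can be increased.*

*(b) If $\rho_k\ge\varepsilon_k^{-3}$, then (16) is $O(\varepsilon_k^{1/(\kappa-1)})$. For all large $k$, Step 1 of Algorithm 1 admits an output with $\operatorname{dist}(x,P)\ge c\,\varepsilon_k^{1/(\kappa-1)}$.*

*Proof.* Let $N=q+m$ and list the degrees as $d_1,\dots,d_N$, objectives first. With $x_0=0$, define
$$h_s(x)=x_s^{d_s}-x_{s-1},\qquad f_j=h_j,\qquad g_i=h_{q+i},$$
$$\Omega=\{x\in[0,1]^N:x_q\le x_j\text{ for }j\le q\}.$$

Suppose $x\in\mathcal X$ and $x_q>0$. Choose $0=u_0<u_1\le\dots\le u_q$ with $d_jx_j^{d_j-1}u_j>u_{j-1}$. For small $t>0$, the point $(x_1-tu_1,\dots,x_q-tu_q,0,\dots,0)$ is feasible and improves every objective strictly. Hence $x_q=0$ on $P$, and the constraints then force $x_N=0$. Therefore
$$\operatorname{dist}(x,P)\ge x_N\qquad(x\in\Omega).$$

For $x>0$, put $w_1=1$, $w_{s+1}=d_sx_s^{d_s-1}w_s$, and $W=\sum_{j\le q}w_j\ge1$. Then
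$$\sum_{s=1}^Nw_s\nabla h_s(x)=(0,\dots,0,w_{N+1})^T. \tag{17}$$

(a) For $0<r<1$, define $x=x(r)$ by $x_1=\dots=x_q=r^D$ and $x_s=x_{s-1}^{1/d_s}$ for $s>q$. All constraints $g_i$ vanish at $x$, and
$$x_N=r,\qquad w_{N+1}=d_1\cdots d_N\,r^{\kappa-1}.$$
For $z\in\mathcal X$ we have $\nabla g_i(x)^T(z-x)\le0$. Convexity and (17) give
$$W\max_j\big(f_j(z)-f_j(x)\big)\ge w_{N+1}(z_N-r).$$
Now $z_N-r\ge-\|z-x\|$ and $z_N-r\ge-r$. So (13) holds both with $(\varepsilon,\eta)=(w_{N+1},0)$ and with $(\varepsilon,\eta)=(0,rw_{N+1})$. Since $\operatorname{dist}(x,P)\ge r$, letting $r\to0$ proves (a).

(b) We have $\log\rho_k/\rho_k\le C\varepsilon_k^2$ and $2/\kappa\ge1/(\kappa-1)$. This gives the upper bound.

For the lower bound, put $r=(\theta\varepsilon_k)^{1/(\kappa-1)}$, with $\theta>0$ fixed below, and set $x_1=\dots=x_q=r^D$. This determines $W$ and $w_{q+1}$. Successively for $s=q+i$, let $t_s>0$ solve
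$$\mu_i^ke^{\rho_kt_s}(e^{\rho_kt_s}-1)=w_s/W,$$
and put $x_s=(x_{s-1}+t_s)^{1/d_s}$.

As long as the earlier coordinates lie in $[0,1]$, we have $t_s\le w_s/(\mu_{\min}\rho_k)\le C\varepsilon_k^3$. Also $r^D\ge r^{2(\kappa-1)}=\theta^2\varepsilon_k^2$. Thus, for large $k$, induction gives
$$t_s\le r^D\le x_{s-1},\qquad x_s(r)\le x_s\le2^ix_s(r)\le1.$$
So $x\in\Omega$ and $g_i(x)=t_{q+i}$.

By (4) and (17), the convex combination $\sum_{j\le q}(w_j/W)\nabla\mathcal L^j(x)$ has norm $w_{N+1}/W$. This is at most $Cr^{\kappa-1}=C\theta\varepsilon_k$, where $C$ depends only on the degrees. With $\theta=1/C$, the point $x$ is $\varepsilon_k$-Pareto-stationary and $\operatorname{dist}(x,P)\ge r$. ∎

**Remark 18.** Three examples in one variable explain the remaining features of the results.

*The logarithm in Proposition 11 is necessary.* Take $\Omega=[-1,1]$, $f_j(x)=-x$ and $g(x)=x^2$. For large $\rho$, the stationary point $x>0$ of the Lagrangian satisfies $2x\nu=1$, with $\nu$ as in (4). Proposition 11 gives $x\le\rho^{-1/3}$ for large $\rho$. Hence $\mu_{\max}e^{2\rho x^2}\ge\rho^{1/3}/2$, and $v(x)\ge c\log\rho/\rho$.

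*The multiplier floor cannot be omitted from Algorithm 1.* Take $\Omega=[-1,1]$, $F=0$, $g(x)=x$, $\varepsilon_k=1/k$ and $\mu_{\min}=0$. The point $-1$ is always stationary, and returning it multiplies $\mu^k$ by $e^{-\rho_k}\le e^{-2}$. After sufficiently many consecutive returns of $-1$,
$$\mu^ke^{\rho_k/\gamma}\le\mu^{k-1}\le1/k.$$
The infeasible point $1/(2\gamma)$ is then $\varepsilon_k$-stationary. Repeating the procedure makes it a cluster point. Thus approximate stationarity and the parameter updates of [7] do not by themselves imply feasibility.

*Smoothness and convexity alone give no power rate for the distance.* Take convex objectives equal to $e^{-1/x^2}$ near $0$, with inactive constraints. Then $P=\{0\}$, and there are $\varepsilon$-stationary points at distance of order $(\log(1/\varepsilon))^{-1/2}$.

### 3.4. Comparisons with Other Results

*Augmented Lagrangian methods.* The convergence theorems of [5–8] describe cluster points. Theorem 16 bounds the distance to the weak Pareto set at each iteration. For $q$ convex quadratic objectives and affine constraints over a polytope, it gives
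$$\max_{x\in X^k}\operatorname{dist}(x,P)=O\big(\varepsilon_k^{1/q}+(\log\rho_k/\rho_k)^{1/(q+1)}\big).$$
The exponent $1/q$ is optimal for this class. So the linear relation between gradient and distance that holds for one convex quadratic already fails for two.

*Multiobjective error bounds.* With $\varepsilon=0$, Theorem 15 is an error bound for the merit function $\sup_{z\in\mathcal X}\min_j(f_j(x)-f_j(z))$ of [12]. For linear problems $\kappa=1$, in agreement with the weak sharpness result of [11]. Theorem 15 covers all convex polynomial problems over a polyhedron that satisfy Assumptions 7 and 8, and it allows infeasible points. Particular problems, such as strongly convex ones, can have better exponents.

*Systems of inequalities.* For a fixed system of convex polynomials of degree at most $d$ in $n$ variables, Borwein, Li and Yao [15] obtained the local exponent
$$\max\left\{\frac{2}{(2d-1)^n+1},\ \binom{n-1}{\lfloor(n-1)/2\rfloor}^{-1}d^{-n}\right\}.$$
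For $N$ inequalities, Lemma 13 gives $d^{-\min\{n,N\}}$, which is strictly larger when $n\ge3$ and $d\ge2$. For even $d$, the system $x_1^d\le0$, $x_s^d\le x_{s-1}$ $(2\le s\le\min\{n,N\})$ shows that it is optimal.

For quadratics, exponents of this form go back to Wang and Pang [13]. Qualitative continuity of $b\mapsto S(b)$ for such functions is also classical [21], and a half-step translation related to the one in Lemma 13 is used in [22]. To our knowledge, the optimal exponent with a constant independent of $b$ is new.

## 4. Conclusion

With a positive floor on its multipliers, the exponential augmented Lagrangian method has constraint violation $O(\log\rho_k/\rho_k)$ on bounded sets whenever the constraints are convex and consistent. For convex data of finite order over a polyhedron, the distance of its lists to the weak Pareto set is governed by the number $\kappa$ in (5). No constraint qualification is needed.

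Both exponents of the underlying error bound are optimal, and admissible outputs of the algorithm attain the exponent of $\varepsilon_k$. We have not shown that they attain the exponent of the penalty term in (16). The estimates concern the accuracy of the list points and do not assert that the lists cover the Pareto set.

## References

[1] J. Fliege and B. F. Svaiter, "Steepest descent methods for multicriteria optimization," *Mathematical Methods of Operations Research*, vol. 51, pp. 479–494, 2000.

[2] L. M. Graña Drummond and A. N. Iusem, "A projected gradient method for vector optimization problems," *Computational Optimization and Applications*, vol. 28, pp. 5–29, 2004.

[3] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Mathematical Programming*, vol. 60, pp. 1–19, 1993.

[4] N. Echebest, M. D. Sánchez, and M. L. Schuverdt, "Convergence results of an augmented Lagrangian method using the exponential penalty function," *Journal of Optimization Theory and Applications*, vol. 168, pp. 92–108, 2016.

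[5] G. Cocchi and M. Lapucci, "An augmented Lagrangian algorithm for multi-objective optimization," *Computational Optimization and Applications*, vol. 77, pp. 29–56, 2020.

[6] G. Cocchi, M. Lapucci, and P. Mansueto, "Pareto front approximation through a multi-objective augmented Lagrangian method," *EURO Journal on Computational Optimization*, vol. 9, article 100008, 2021.

[7] A. Tougma and K. Some, "Inexact exponential penalty function with the augmented Lagrangian for multiobjective optimization algorithms," *Journal of Applied Mathematics*, 2024.

[8] G. A. Carrizo, N. S. Fazzio, M. D. Sánchez, and M. L. Schuverdt, "Scaled-PAKKT sequential optimality condition for multiobjective problems and its application to an augmented Lagrangian method," *Computational Optimization and Applications*, vol. 89, 2024.

[9] P. R. Sampaio, "Complexity bounds for smooth multiobjective optimization," arXiv:2509.13550, 2025.

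[10] E. G. Birgin, A. De Marchi, and P. Mehlitz, "Elastically safeguarded augmented Lagrangian methods," arXiv:2607.02697, 2026.

[11] S. Deng and X. Q. Yang, "Weak sharp minima in multicriteria linear programming," *SIAM Journal on Optimization*, vol. 15, pp. 456–460, 2004.

[12] H. Tanabe, E. H. Fukuda, and N. Yamashita, "New merit functions for multiobjective optimization and their properties," *Optimization*, vol. 73, 2024.

[13] T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems," *Optimization*, vol. 31, pp. 1–12, 1994.

[14] G. Li, "On the asymptotically well behaved functions and global error bound for convex polynomials," *SIAM Journal on Optimization*, vol. 20, pp. 1923–1943, 2010.

[15] J. M. Borwein, G. Li, and L. Yao, "Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets," *SIAM Journal on Optimization*, vol. 24, pp. 498–527, 2014.

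[16] R. T. Rockafellar, "Ordinary convex programs without a duality gap," *Journal of Optimization Theory and Applications*, vol. 7, pp. 143–148, 1971.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *Journal of Mathematical Analysis and Applications*, vol. 83, pp. 495–530, 1981.

[20] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[21] B. Bank, J. Guddat, D. Klatte, B. Kummer, and K. Tammer, *Non-Linear Parametric Optimization*, Birkhäuser, 1983.

[22] C. A. Akemann, G. C. Shell, and N. Weaver, "Locally nonconical convexity," arXiv:math/0005194, 2000.
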